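# A Trichotomy for Reconstruction under Approximate Distance Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A point is hidden in a ball of radius $R$, and a reconstructor tries to find it by adaptively asking for its distance to reference points. Each answer may be off by a fixed additive amount. Moran and Nesterova determined the smallest error that can eventually be reached in this game, and asked how the geometry of the space controls the speed of reconstruction. We answer this question at large scales for all homogeneous Riemannian manifolds. The number of queries needed to come within any fixed margin of the optimal error is $O(1)$, $\Theta(\log\log R)$ or $R^{1-o(1)}$. The three rates belong, respectively, to the coarsely Euclidean manifolds, the other manifolds of polynomial growth, and those of exponential growth.

The bound $O(\log\log R)$ holds in every cocompact space of polynomial growth, including vertex-transitive graphs of polynomial growth. We also show that a finitely generated group is virtually abelian if and only if boundedly many queries suffice in each of its Cayley graphs. The main tool is a trilateration theorem for arbitrary homogeneous norms on nilpotent groups, which assumes neither smoothness nor convexity.

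## 1 Introduction

The *reconstruction game* of Moran and Nesterova [MN] is played in a metric space. A responder holds a secret point, a reconstructor names query points one at a time, and each query is answered with an adversarially perturbed distance to the secret. The game models localization from imprecise range measurements. From the responder's side, it measures how many noisy answers can be released before the secret is lost.

Moran and Nesterova identified the limiting error of the game in every totally bounded space. They then raised the problem of the *learning curve*: how fast is this limit approached, and which features of the space decide that? They obtained lower bounds for convex Euclidean sets.

A learning curve has two parts. The error first falls from the diameter of the search region to the scale of the noise, and then converges to its exact limit. The lower bounds of [MN] concern the second part. We study the first, which determines when the secret is exposed. Without a symmetry assumption a continuum of rates occurs (Example 5). We therefore consider spaces that look the same everywhere, and obtain two main results.

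**A trichotomy for homogeneous manifolds (Theorem 1).** Only three rates are possible, and the large-scale geometry determines which one occurs. In particular there is a doubly exponential gap: if $R^{0.99}$ queries suffice, then so do $O(\log\log R)$.

**Graphs and groups (Theorems 2 and 3).** In a cocompact space of polynomial growth, the usual refinement of nets takes $\Theta(\log R)$ queries. We show that $O(\log\log R)$ always suffice. This is optimal for a suitable Cayley graph of every virtually nilpotent group that is not virtually abelian.

### 1.1 Problem Setup and Main Results

Throughout, $X$ is a proper geodesic metric space or the vertex set of a connected locally finite graph, and $o\in X$ is a base point. We call $X$ *cocompact* if the images of some ball under isometries cover $X$. Examples are homogeneous manifolds, universal covers of closed manifolds, and vertex-transitive graphs. The *growth function* $V(R)$ is the largest size of a $1$-separated subset of the ball $B(o,R)$.

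> **The Reconstruction Game at Radius $R$.** In round $t$ the reconstructor chooses any $q_t\in X$, and the responder announces a number $\hat d_t$. A point $x\in B(o,R)$ is *feasible* if $|\hat d_t-\operatorname{dist}(q_t,x)|\le\delta$ for all $t$. The responder must keep some point feasible. The reconstructor finally outputs $\hat x\in X$, and her error is the largest distance from $\hat x$ to a feasible point.

This is the game of [MN] with additive noise, where only the secret is confined to a bounded region. Multiplicative noise is discussed in Example 8.

Let $\mathtt e_X(\alpha)$ be the supremum of the Chebyshev radii of the sets of diameter at most $\alpha$. The optimal error found in [MN] is $\mathtt e_X(2\delta)$. We fix $\delta\ge0$ and **any** target $\rho>\mathtt e_X(2\delta)$, and define
$$Q_X(R):=\text{the least number of queries that guarantees error at most }\rho .$$
Asymptotic notation refers to $R\to\infty$, with constants depending on $X,\delta,\rho$. Boundedness of $Q_X$ is a large-scale counterpart of the pseudo-finiteness studied in [MN].

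### 1.2 Homogeneous Manifolds

A Riemannian manifold is *homogeneous* if its isometry group is transitive. This covers all symmetric spaces and all Lie groups with left-invariant metrics.

> **Theorem 1 (Three Rates).** Let $X$ be a connected homogeneous Riemannian manifold, and let $\delta>0$. Exactly one of the following holds.
>
> 1. $X$ is quasi-isometric to $\mathbb R^k$ for some $k\ge0$, and $Q_X(R)=O(1)$.
> 2. $X$ has polynomial growth but is not quasi-isometric to a Euclidean space, and $Q_X(R)=\Theta(\log\log R)$.
> 3. $X$ has exponential growth, and $\Omega(R/\log R)\le Q_X(R)\le O(R)$.

Consequently, which of the three cases occurs is a quasi-isometry invariant of homogeneous manifolds. This is not clear in advance, because a quasi-isometry changes distances by far more than the noise.

### 1.3 Graphs and Groups

> **Theorem 2 (Polynomial Growth).** If $X$ is cocompact and has polynomial growth, then $Q_X(R)=O(\log\log R)$ for every $\delta\ge0$.

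> **Theorem 3 (Cayley Graphs).** Let $\Gamma$ be a finitely generated group, and let $\delta\ge0$.
>
> 1. If $\Gamma$ is virtually abelian, then $Q_X(R)=O(1)$ for every Cayley graph $X$ of $\Gamma$.
> 2. If $\Gamma$ is virtually nilpotent but not virtually abelian, then $Q_X(R)=O(\log\log R)$ for every Cayley graph. Every finite generating set is contained in one for which $Q_X(R)=\Theta(\log\log R)$.
> 3. Otherwise, $Q_X(R)=\Omega(\log V(R)/\log R)$ for every Cayley graph, and this is unbounded.
>
> In particular, $\Gamma$ is virtually abelian if and only if $Q_X$ is bounded for each of its Cayley graphs.

With $\delta=0$ and $\rho=1/2$, these theorems concern the exact identification of a vertex from exact distances.

### 1.4 Trilateration without Smoothness

A *graded group* $\mathbb G$ is a finite-dimensional real Lie algebra $V_1\oplus\dots\oplus V_s$ with $[V_i,V_j]\subseteq V_{i+j}$, where $V_i=0$ for $i>s$. It is a group under the Baker–Campbell–Hausdorff product $*$, with identity $0$ and $x^{-1}=-x$. Fix a Euclidean norm $|\cdot|$ for which the layers $V_i$ are orthogonal, and put
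$$\Delta_tx=\sum_i t^ix_i,\qquad \|x\|=\max_i|x_i|^{1/i}.$$
An *$A$-gauge* is a function $\varphi$ on $\mathbb G$ such that
$$\varphi(\Delta_tx)=t\varphi(x)\ \ (t>0),\qquad \varphi(x*y)\le\varphi(x)+\varphi(y),\qquad \|x\|/A\le\varphi(x)\le A\|x\| .$$
Norms on $\mathbb R^n$ are gauges. So are the sub-Riemannian and sub-Finsler distances from the identity of a Carnot group.

> **Theorem 4 (Robust Trilateration).** For every graded group $\mathbb G$ and every $A\ge1$ there are $T,C,c>0$ with the following property. Let $\varphi$ be an $A$-gauge, let $0<\eta\le1$, and let $x$ be an unknown point with $\|x\|\le A$. Suppose that a query $q$ returns $\varphi(q^{-1}*x)$ up to additive error $\eta$. Then $T$ adaptive queries with $\|q\|\le C$ determine $x$ up to Euclidean error $C\eta^c$.

The number of queries does not depend on $\eta$, whereas net refinement uses $\Theta(\log(1/\eta))$.

**Organization.** Section 2 gives examples, Section 3 outlines the proofs, and Section 4 discusses related work. Sections 5–9 contain the proofs. Three technical lemmas are proved in Appendix A.

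## 2 Examples

**Example 5 (Symmetry is needed).** Let $I\subseteq\mathbb N$. Consider the rooted tree in which vertices with depth in $I$ have two children and all other vertices have one. For $\delta=0$ and $\rho=1/2$ we have $Q_X(R)=|I\cap[0,R)|+O(1)$.

Indeed, a query at the root gives the depth of the secret, and one further query settles each branching. Conversely, the responder can keep all depth-$R$ descendants of some vertex feasible. In each round he passes to a side of the next branching that does not contain the query.

**Example 6 (The Heisenberg group).** Here is an informal picture of the middle rate. Distant queries reveal the two horizontal coordinates, so we may assume that the secret is $(0,0,z)$. Its distance from the origin is $c\sqrt{|z|}+O(1)$. One query therefore gives $|z|$ up to $O(\sqrt{|z|})$, and another gives the sign. An uncertainty of radius $r$ has become one of radius $O(\sqrt r)$.

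**Example 7 (Thurston's geometries).** By Theorem 1, the rate is $O(1)$ for $S^3$, $S^2\times\mathbb R$ and $\mathbb R^3$. It is $\Theta(\log\log R)$ for Nil. It is $R^{1-o(1)}$ for $\mathbb H^3$, $\mathbb H^2\times\mathbb R$, $\widetilde{\mathrm{SL}}_2(\mathbb R)$ and Sol.

**Example 8 (Multiplicative noise).** Suppose that answers may also be off by a factor $1+\epsilon>1$. Then every noncompact manifold in the first two classes needs $\Theta(\log R)$ queries to reach bounded error.

For the upper bound, querying a sufficiently fine net of bounded size halves the radius. For the lower bound, a feasible ball of radius $r$ contains a ball of radius $\epsilon r/(4+4\epsilon)$ whose center is at least $r/4$ from the query. Reporting the distance to that center keeps the smaller ball feasible.

Our results leave two points undecided.

**Open Question 9.** Is $Q_X(R)=\Theta(R)$ in the third case of Theorem 1? Does the lower bound in the second case of Theorem 3 hold for every generating set?

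## 3 Technical Overview

### 3.1 Proof of Theorem 4

We cannot invert the distance map with the implicit function theorem, because a gauge may be only Hölder continuous. Moreover, the set of queries equidistant from two given points can have interior, as it does in $\ell_\infty$.

We work with tuples instead of pairs. Suppose that $\varphi(u*h_i)\approx\varphi(u)$ for all $i$ and for many $u$. By alternating these moves with dilations, we find that $\varphi$ is nearly constant on a large subset of a coset of the graded subgroup generated by the $h_i$. If $u$ lies in that subgroup, this contradicts homogeneity. So a few random queries inside a graded subgroup separate every tuple that robustly generates it. The feasible region then lies near a coset of a smaller graded subgroup, and we recurse on the dimension.

### 3.2 Proof of Theorem 2

A space of polynomial growth resembles a graded group at large scales. If the relative error at scale $R$ is $\theta$, then Theorem 4 shrinks the radius by a power of $\theta$. However, no rate of convergence to the asymptotic cone holds in general [Br, Theorem 8.1]. The cause is a compact group of rotations that may equidistribute arbitrarily slowly.

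We therefore use a different gauge at each scale. We show that accuracy $\theta$ fails at only $O(\log(1/\theta))$ dyadic scales, wherever these lie. An amortized count then gives $O(\log\log R)$ phases.

### 3.3 Proofs of Theorems 1 and 3

A geodesic of length $\ell$ can be dragged a distance $t$ along a bounded Killing field at second-order cost $O(t^2/\ell)$. In the non-abelian case we find such a field whose orbits are distorted. Distances from a far query are then almost constant on long pieces of an orbit, and the responder hides there. In the abelian case the same inequality makes horofunctions concave, which lets distant queries act as linear coordinates. In a Cayley graph, added generators take the place of the Killing field.

## 4 Related Work

**The Responder's Perspective.** The question of how many noisy answers expose a secret goes back to Dinur and Nissim [DN]. Our lower bounds follow [MN] in maintaining an explicit feasible set. The $\log\log R$ bounds are specific to distance functions. If arbitrary Lipschitz functions could be queried, Assouad's embedding theorem [As] would give $O(1)$ queries in every space covered by Theorem 2.

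**The Reconstructor's Perspective.** The noiseless game on graphs defines the sequential metric dimension [Se, OT]; see the survey [TFL]. Lecomte, Ódor and Thiran [LOT] found a $\Theta(\log\log n)$ rate on a path, under stochastic noise that grows with distance. Filmus, Moran and Nesterova [FMN] proved doubly exponential decay of the excess error for linear queries in $\mathbb R^d$, which concerns the second part of the learning curve. We know of no earlier classification of rates in homogeneous spaces, and of no earlier $o(\log R)$ bound for general nilpotent groups.

**Geometry of Polynomial Growth.** We rely on the structure theory of Guivarc'h [Gu], Jenkins [Je], Gromov [Gr] and Losert [Lo]. Convergence to a Carnot group is due to Pansu [Pa] and, for locally compact groups, Breuillard [Br]. Breuillard and Le Donne [BL] gave a polynomial rate for word metrics on nilpotent groups. Proposition 17 adapts their subdivision of geodesics to a gauge that varies with the scale. Lemma 14 uses Christ's method of refinements [Ch], and Section 9 uses the idea of Ekeland's variational principle [Ek].

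## 5 General notation and basic facts

The letters $C$ and $c$ denote large and small positive constants, which may change from line to line. In a cocompact space, all balls of a fixed radius have $\alpha$-nets of bounded size, for each fixed $\alpha>0$.

**Lemma 10 (Bounded error suffices).** Let $X$ be cocompact and fix $r$. A secret known to lie in a given ball of radius $r$ can be located to error $\rho$ with $O(1)$ queries.

*Proof.* We repeat the argument of [MN]. There is $\alpha>0$ such that every set of diameter at most $2\delta+2\alpha$ has Chebyshev radius less than $\rho$. Otherwise, move a sequence of closed counterexamples with $\alpha\to0$ into a fixed compact set and take a Hausdorff limit. The limit has diameter at most $2\delta$ and radius at least $\rho>\mathtt e_X(2\delta)$, which is impossible.

Now query an $\alpha$-net of the ball. If $x,y$ are feasible and a query $q$ is within $\alpha$ of $x$, then $\operatorname{dist}(q,y)\le\alpha+2\delta$. So the feasible region has diameter at most $2\delta+2\alpha$. ∎

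**Lemma 11 (General bounds).** Let $X$ be cocompact and $R\ge2$. Then $Q_X(R)\le CR$. If $\delta>0$ or $X$ is a graph, then $Q_X(R)\ge c\log V(R)/\log R-C$.

*Proof.* Put $r=\lceil2\delta\rceil+2$. From a current point $y$, query a $1$-net of $B(y,r)$ and move to the net point with the smallest answer. If the distance to the secret was at least $r$, it drops by at least $r-1-2\delta\ge1$. Otherwise it stays at most $r$. After $\lceil R\rceil$ moves, apply Lemma 10.

For the lower bound, the responder starts with a $(2\rho+1)$-separated subset of $B(o,R)$ of size at least $cV(R)$. Its distances to any query lie in an interval of length $2R$, so some answer keeps a $1/(CR)$ fraction of it feasible. The error exceeds $\rho$ as long as two points remain. ∎

### 5.1 Nilpotent models

Let $G$ be a closed group of isometries acting cocompactly on $X$. It is locally compact, and the sets $G_r=\{g:\operatorname{dist}(o,go)\le r\}$ are compact. Subdividing geodesics gives a constant $C_0\ge1$ such that, for $r>C_0$,
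$$\text{every }g\in G\text{ is a product of at most }\frac{\operatorname{dist}(o,go)}{r-C_0}+1\text{ elements of }G_r.\tag{1}$$
If $X$ has polynomial growth, then so does $G$, and the following result applies.

**Theorem (Losert [Lo]).** Let $G$ be a compactly generated locally compact group of polynomial growth. There are a connected, simply connected nilpotent Lie group $N$, a compact group $K\le\operatorname{Aut}(N)$, and a compact normal subgroup $U\le G$ such that $G/U$ embeds as a closed cocompact subgroup of $N\rtimes K$.

Write $(\nu(g),\kappa(g))$ for the image of $g$, so that $\nu(gh)=\nu(g)\cdot\kappa(g)\nu(h)$. Identify $N$ with its Lie algebra $\mathfrak n$, and fix a $K$-invariant inner product. Let $\mathfrak n=\mathfrak n^1\supset\dots\supset\mathfrak n^s\supset0$ be the lower central series, and let $V_i$ be the orthogonal complement of $\mathfrak n^{i+1}$ in $\mathfrak n^i$. Define $\Delta_t$ and $\|\cdot\|$ as in Section 1.4. The group $K$ preserves each $V_i$, and the projection $\pi:N\to V_1$ is a homomorphism.

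The group $G$ acts properly, cocompactly and isometrically on both $X$ and $N$. The Švarc–Milnor lemma [CH] and Guivarc'h's estimate for distances in $N$ [Gu; Br, Section 2] give
$$\operatorname{dist}(go,g'o)+1\asymp\|\nu(g)^{-1}\nu(g')\|+1,\qquad \sup_{y\in N}\inf_{g\in G}\|\nu(g)^{-1}y\|<\infty.\tag{2}$$
In particular $X$ is quasi-isometric to $N$, and is doubling at large scales. If $N$ is trivial then $X$ is bounded and Lemma 10 applies, so we assume that $N$ is nontrivial.

## 6 Proof of Theorem 4

Constants in this section depend only on $\mathbb G$, on $A$, and on the radii of the bounded sets involved. Put $n=\dim\mathbb G$ and $m=ns$.

A *graded subgroup* is a subalgebra $H$ that is invariant under the dilations. Lebesgue measure on $H$, written $|S|$, is invariant under left and right translations by elements of $H$. The dilation $\Delta_t$ multiplies it by $t^d$, where $d=\sum_i i\dim(H\cap V_i)$.

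For a finite set $E\subset\mathbb G$, let $\mathcal L(E)$ consist of the layer components of the points of $E$ and all their iterated brackets. It spans the smallest graded subgroup $\langle E\rangle$ containing $E$. Define $\operatorname{vol}_0(E)=1$ and, for $1\le k\le n$,
$$\operatorname{vol}_k(E)=\max\{|w_1\wedge\dots\wedge w_k|:w_i\in\mathcal L(E)\}.$$
Thus $\operatorname{vol}_k(E)>0$ exactly when $\dim\langle E\rangle\ge k$. A nonzero bracket involves at most $s$ points, so the maximum is attained using at most $m$ points of $E$.

The next two lemmas are proved in Appendix A. In this section $0<\lambda\le1$ and $k\ge1$.

**Lemma 12.** If $E$ is a finite subset of a fixed bounded set and $\operatorname{vol}_k(E)\le\lambda$, then $E$ lies within Euclidean distance $C\lambda^c$ of a graded subgroup of dimension less than $k$.

Given $h=(h_1,\dots,h_m)$, let $a_1,\dots,a_L$ be the sequence $h_1,h_1^{-1},\dots,h_m,h_m^{-1}$ repeated $n$ times. Put
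$$W_h(\tau)=\Delta_{\tau_1}a_1*\dots*\Delta_{\tau_L}a_L .$$

**Lemma 13.** Let $h_1,\dots,h_m$ be bounded points of a $k$-dimensional graded subgroup $H$, with $\operatorname{vol}_k(h)\ge\lambda$. For every measurable $S\subseteq H$,
$$|\{\tau\in[0,2^L]^L:W_h(\tau)\in S\}|\le C\lambda^{-C}|S|^c .$$

### 6.1 Few queries miss a generating tuple

**Lemma 14.** Let $H$ and $h$ be as in Lemma 13, and let $0<\omega\le1$. Let $E$ be the set of points $u$ in a fixed ball of $H$ such that $|\varphi(u*h_i)-\varphi(u)|\le\omega$ for all $i$. Then $|E|\le C\lambda^{-C}\omega^c$.

*Proof.* **Refinement.** For a measurable set $S$ in a fixed ball of $H$, let
$$S'=\{u\in S:\ |\{t\in[\tfrac12,2]:\Delta_tu\in S\}|\ge c_0|S|\}.$$
We claim that $|S'|\ge|S|/2$ if $c_0$ is small. Use polar coordinates $u=\Delta_r\xi$ with $\|\xi\|=1$. Lebesgue measure becomes $r^{d-1}dr\,d\xi$, where $d\xi$ has bounded total mass. Suppose that an arc $\{\Delta_r\xi:2^j\le r<2^{j+1}\}$ meets $S\setminus S'$. Then the part of this arc in $S$ has $r^{d-1}dr$-measure at most $2^{(j+1)d}c_0|S|$. Summing over the $j$ with $2^j\le C$ and integrating over $\xi$ gives $|S\setminus S'|\le Cc_0|S|$, which proves the claim.

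**Walks.** Assume that $|E|>0$. Define $S_L=E$ and $S_{j-1}=(S_j*a_j^{-1})'$ for $j=L,\dots,1$. Then $|S_j|\ge2^{-L}|E|$. Since $a_{2i}=a_{2i-1}^{-1}$, we have $S_j\subseteq E$ for even $j$ and $S_j\subseteq E*a_j$ for odd $j$.

Fix $u_0\in S_0$. For $t\in[\frac12,2]^L$, put $u_j=\Delta_{t_j}u_{j-1}*a_j$. Call $t$ *admissible* if $u_j\in S_j$ for all $j$. By Fubini's theorem, the admissible $t$ have measure at least $(c|E|)^L$.

For admissible $t$ and each $j$, the pair $\{\Delta_{t_j}u_{j-1},u_j\}$ has the form $\{u,u*h_i\}$ with $u\in E$. Therefore
$$|\varphi(u_j)-t_j\varphi(u_{j-1})|\le\omega.$$
Put $\tau_j=(t_1\cdots t_j)^{-1}$. Then $\Delta_{\tau_L}u_L=u_0*W_h(\tau)$, and so
$$|\varphi(u_0*W_h(\tau))-\varphi(u_0)|\le C\omega .$$
The map $t\mapsto\tau$ is bi-Lipschitz. Hence this inequality holds for a set of $\tau\in[0,2^L]^L$ of measure at least $(c|E|)^L$.

**Homogeneity.** The measure of $\{v\in H:\varphi(v)\le r\}$ is a bounded constant times $r^d$. So the shell $\{v\in H:|\varphi(v)-\varphi(u_0)|\le C\omega\}$ has measure at most $C\omega$. Apply Lemma 13 to its left translate by $u_0^{-1}$. This gives $(c|E|)^L\le C\lambda^{-C}\omega^c$. ∎

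### 6.2 Reducing the dimension

Subadditivity gives $|\varphi(x)-\varphi(y)|\le A\|x^{-1}*y\|$. Hence, on bounded sets,
$$|\varphi(x)-\varphi(y)|\le C|x-y|^{1/s}.\tag{3}$$

The reconstructor maintains a bounded point $y$, a graded subgroup $H$ and a number $\beta\ge\eta$ such that $y^{-1}*x$ is within $\beta$ of $H$. Initially $(y,H,\beta)=(0,\mathbb G,\eta)$. We show that $O(1)$ queries lower $k=\dim H$, at the price of replacing $\beta$ by $C\beta^c$. After at most $n$ stages $H=\{0\}$, which proves the theorem.

By translating the queries we may assume that $y=0$. We may also assume that $\beta$ is below a small constant, since otherwise the subgroup $\{0\}$ will do. Let $\mathcal N$ be a $\beta$-net, of size at most $C\beta^{-k}$, of a ball in $H$ of sufficiently large constant radius. Some $x'\in\mathcal N$ satisfies $|x-x'|\le2\beta$. For $g$ in the Euclidean unit ball of $H$, the answer to the query $g^{-1}$ is within $\omega:=C\beta^{1/s}$ of $\varphi(g*x')$, by (3).

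Let $a>0$ be a small constant. Call a tuple $(y_0,\dots,y_m)\in\mathcal N^{m+1}$ *spread* if $\operatorname{vol}_k(\{y_0^{-1}*y_i\}_i)>\beta^a$. Say that $g$ *splits* the tuple if $|\varphi(g*y_i)-\varphi(g*y_0)|>2\omega$ for some $i$.

Apply Lemma 14 with $u=g*y_0$ and $h_i=y_0^{-1}*y_i$. A uniformly random $g$ fails to split a given spread tuple with probability at most $C\beta^{-aC}\beta^{c/s}$. For small $a$ and $\beta$ this is at most $\beta^{c'}$, where $c'>0$ is a constant. There are at most $C\beta^{-k(m+1)}$ tuples. By a union bound over independent choices, some set of $O(1)$ points $g$ splits every spread tuple. The reconstructor queries their inverses.

Let $Y$ be the set of net points that match all the answers up to $\omega$. It contains $x'$, and no tuple of its points is spread. For any $y_0\in Y$ we thus have $\operatorname{vol}_k(y_0^{-1}*Y)\le\beta^a$. By Lemma 12, the set $y_0^{-1}*Y$ lies within $C\beta^c$ of a graded subgroup of dimension less than $k$. The same then holds for $y_0^{-1}*x$, which completes the stage. ∎

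## 7 Proof of Theorem 2

We use Section 5.1, with $G$ the full isometry group. For a scale $R\ge1$, put
$$x\circ y=\Delta_{1/R}(\Delta_Rx\cdot\Delta_Ry),\qquad \bar g=\Delta_{1/R}\nu(g).$$
Then $\overline{gh}=\bar g\circ\kappa(g)\bar h$. As $R\to\infty$, the law $\circ$ tends to the law $*$ of the associated graded group $\mathbb G$, which is generated by $V_1$. By (2), if $1/R\le t\le1$ and $h\in G_{tR}$, then
$$|\bar h|\le Ct,\qquad |\bar h-\pi(\bar h)|\le Ct^2.\tag{4}$$
The following Gronwall-type estimate is proved in Appendix A.

**Lemma 15.** Let $R\in[1,\infty]$, where $R=\infty$ means that $\circ=*$. Suppose that $\sum|a_i|$ and $\sum|b_i|$ are at most $B$. Then, with $C$ depending on $B$ but not on $R$ or $J$,
$$|a_1\circ\dots\circ a_J-b_1*\dots*b_J|\le C\Big(\sum|a_i-b_i|+\frac1R\Big),\qquad \Big|b_1*\dots*b_J-\sum b_i\Big|\le C\Big(\sum|b_i|\Big)^2 .$$

### 7.1 Good scales

Equip $K$ with the operator-norm metric, which is bi-invariant. For $0<\theta\le1$, call a scale $R$ *$\theta$-good* if $\theta^2R\ge1$ and every element of $\kappa(G_{R/\theta})$ is within $\theta$ of $\kappa(G_{\theta^2R})$. Every $R\ge1$ is $1$-good. It follows from the definition that
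$$\text{if }R\text{ is }\theta^2\text{-good, then every }R'\in[\theta R,R/\theta]\text{ is }\theta\text{-good.}\tag{5}$$

**Lemma 16.** For each integer $b\ge1$, there are at most $Cb$ integers $j\ge0$ such that $2^j$ is not $2^{-b}$-good.

*Proof.* Put $\theta=2^{-b}$ and $\zeta=\theta^4/10$. Let $O_r$ be the open $\zeta$-neighborhood of $\kappa(G_r)$ in $K$, and let $v(r)$ be its normalized Haar measure. The function $v$ is nondecreasing. Since $K$ is a compact matrix group, $c\zeta^C\le v(r)\le1$. So $v(4r)\ge2v(r)$ for only $O(b)$ powers of two $r$.

Let $R=2^j$ and $r=\theta^2R/2$. After discarding $O(b)$ values of $j$, we have $r\ge2C_0$ and $v(4r)<2v(r)$. For $g\in G_{3r}$, the sets $O_r$ and $\kappa(g)O_r$ both lie in $O_{4r}$, so they intersect. Hence every element of $\kappa(G_{3r})$ is within $2\zeta$ of $\kappa(G_{2r})$.

By induction, a product of $J$ elements of $\kappa(G_r)$ is within $2J\zeta$ of $\kappa(G_{2r})$. By (1), every element of $G_{R/\theta}$ is a product of $J\le5\theta^{-3}$ elements of $G_r$. Since $2J\zeta\le\theta$, the scale $R$ is $\theta$-good. ∎

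**Proposition 17.** There is a constant $A$ such that, for every $B\ge1$, there are $C,\theta_0>0$ with the following property. If $\theta\le\theta_0$ and $R$ is $\theta$-good, then some $A$-gauge $\varphi$ on $\mathbb G$ satisfies
$$\Big|\frac{\operatorname{dist}(go,g'o)}{R}-\varphi(\bar g^{-1}*\bar g')\Big|\le C\theta^{1/(2s)}\qquad\text{for all }g,g'\in G_{BR}.$$

*Proof.* Recall that $1/R\le\theta^2$. Define
$$D=\{\kappa(u)\pi(\bar h):u\in G_{\theta^2R},\ h\in G_{\theta R}\}\subset V_1,\qquad P=\theta^{-1}\operatorname{conv}D .$$
The set $D$ is compact and contains $0$. By (4), $P$ lies in a ball of radius $C$. For a unit vector $v\in V_1$, apply (2) to $y=c\theta Rv$ with $c$ small. This gives $h\in G_{\theta R}$ with $\pi(\bar h)=c\theta v+O(1/R)$. Hence $P$ contains the ball of radius $c/2$ about $0$.

Let $p$ be the Minkowski functional of $P$, and put
$$\varphi(x)=\inf\Big\{\sum p(v_i):x=v_1*\dots*v_l,\ v_i\in V_1\Big\}.$$
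This function is homogeneous and subadditive. It is comparable to the same expression with $|\cdot|$ in place of $p$, which is comparable to $\|x\|$ because $V_1$ generates $\mathbb G$. So $\varphi$ is an $A$-gauge, with $A$ independent of $R,\theta,B$.

Write $x=\bar g^{-1}*\bar g'$ and $\ell=\operatorname{dist}(go,g'o)/R$.

**Upper bound on $\varphi(x)$.** By (1), $g^{-1}g'=h_1\cdots h_J$ with $h_i\in G_{\theta R}$ and $J\theta\le\ell+C\theta$. Put $g_i=gh_1\cdots h_i$. Then
$$\bar g'=\bar g\circ\kappa(g_0)\bar h_1\circ\dots\circ\kappa(g_{J-1})\bar h_J .$$
Each $g_i$ lies in $G_{CR}\subseteq G_{R/\theta}$. By goodness and (4), the factor $\kappa(g_{i-1})\bar h_i$ is within $C\theta^2$ of some $b_i\in D$. Lemma 15 gives $|x-b_1*\dots*b_J|\le C\theta$. By (3),
$$\varphi(x)\le J\theta+C\theta^{1/s}\le\ell+C\theta^{1/s}.$$

**Upper bound on $\ell$.** Write $x=v_1*\dots*v_l$ with $\sum p(v_i)\le\varphi(x)+\theta$, and let $I=\lceil\theta^{-1/2}\rceil$. Subdivide the factors and group them into consecutive blocks of total $p$-length $I\theta$, the last block possibly shorter. There are $O(\theta^{-1/2})$ blocks.

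The sum of a block lies in $I\operatorname{conv}D$. Apply Carathéodory's theorem, round the coefficients down, and pad with zeros. This shows that the sum is within $C\theta$ of a sum of $I$ elements of $D$. Both sums are within $C\theta$ of the corresponding $*$-products, by the second estimate of Lemma 15. The first estimate, applied to the blocks, now gives
$$|x-b_1*\dots*b_J|\le C\theta^{1/2},\qquad b_i=\kappa(u_i)\pi(\bar h_i)\in D,\qquad J\theta\le\varphi(x)+C\theta^{1/2}.$$

Put $g_0=g$ and $g_i=g_{i-1}w_ih_i$, where $w_i\in G_{\theta^2R}$ is chosen with $\kappa(w_i)$ within $\theta$ of $\kappa(g_{i-1}^{-1}u_i)$. This is possible because $g_{i-1}^{-1}u_i\in G_{CR}$. In the identity
$$\bar g_i=\bar g_{i-1}\circ\kappa(g_{i-1})\bar w_i\circ\kappa(g_{i-1}w_i)\bar h_i,$$
the last two factors are within $C\theta^2$ of $0$ and of $b_i$, respectively. By Lemma 15, $|\bar g_J-\bar g'|\le C\theta^{1/2}$. By (2), $\operatorname{dist}(g_Jo,g'o)\le C\theta^{1/(2s)}R$. Also $\operatorname{dist}(go,g_Jo)\le J(\theta+\theta^2)R$. Therefore $\ell\le\varphi(x)+C\theta^{1/(2s)}$. ∎

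### 7.2 The strategy

The reconstructor works in phases of $O(1)$ queries. At the start of a phase she knows a ball of radius $R=2^j$, centered in $Go$, that contains the secret. By applying an isometry we may assume that its center is $o$.

**Slow phases.** For large $R$, doubling gives a cover of $B(o,R)$ by $O(1)$ balls of radius $R/4$ centered in $Go$. Query their centers. The center with the smallest answer is within $R/4+2\delta\le R/2$ of the secret.

**Fast phases.** Suppose that $R$ is $\theta$-good, where $\theta$ is below a small constant. The secret is within bounded distance of some $g^\star o$. After enlarging $A$, we have $\|\bar g^\star\|\le A$. Run the strategy of Theorem 4 for the gauge of Proposition 17, with unknown point $\bar g^\star$.

When that strategy asks for $q$, use (2) to choose $g$ with $|\bar g-q|\le C/R$, and query $go$. All these elements lie in $G_{BR}$ for a constant $B$ determined by Theorem 4. By Proposition 17 and (3), the answer divided by $R$ equals $\varphi(q^{-1}*\bar g^\star)$ up to $C\theta^{1/(2s)}$. So we learn $\bar g^\star$ up to $C\theta^c$. By (2), after decreasing $c$, we obtain a ball of radius $C\theta^cR$ that contains the secret and is centered in $Go$.

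**Counting phases.** Let $b(j)$ be the largest integer $b\ge0$ such that $2^j$ is $2^{-b}$-good. Note that $b(j)\le j/2$. Use a slow phase when $b(j)$ is below a large constant, and a fast phase otherwise. Then there are constants $c_1\in(0,1]$ and $j_0$ such that a phase replaces any $j\ge j_0$ by
$$j-\lceil c_1(b(j)+1)\rceil .$$

Fix a power of two $w$, and consider the visited indices $j$ with $w/2<b(j)+1\le w$. They are more than $c_1w/2$ apart. For each of them, $2^j$ is not $2^{-w}$-good. By (5), no scale $2^{j'}$ with $j\le j'\le j+w$ is $2^{-2w}$-good. The intervals $[j,j+c_1w/2]$ are disjoint, and each contains at least $c_1w/2$ such integers $j'$. Lemma 16 allows only $O(w)$ such integers in total. Hence $O(1)$ phases correspond to each $w$.

Only values $w\le\log_2R+3$ occur, where $R$ is now the initial radius. So after $O(\log\log R)$ phases we have $j<j_0$, and Lemma 10 finishes the proof. ∎

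## 8 Proof of Theorem 1

Let $G$ be the identity component of the isometry group of $X$. It is a connected Lie group and acts transitively. Such a group has polynomial or exponential growth [Gu, Je], and hence so does $X$. In the exponential case, Lemma 11 gives the third alternative.

Assume polynomial growth, and use Section 5.1. If $N$ is abelian, then $X$ is quasi-isometric to a Euclidean space. Otherwise it is not, because its asymptotic cone has Hausdorff dimension larger than its topological dimension [Pa].

The quotient $X'=X/U$ is a Riemannian manifold on which $G'=G/U\le N\rtimes K$ acts transitively and isometrically. The quotient map changes distances by at most a constant. Let $o'$ be the image of $o$.

### 8.1 Bounded Killing fields

**Lemma 18.** There are closed connected subgroups $M\trianglelefteq S\le G'$ such that $S$ is cocompact in $G'$, the quotient $S/M$ is abelian, and $[N,N]\subseteq M\subseteq N$.

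*Proof.* Let $S$ be the solvable radical of $G'$. A Levi subalgebra meets $\mathfrak n$ trivially, so it embeds in the Lie algebra of $K$. By Weyl's theorem, $G'/S$ is compact. The closure $T$ of $\kappa(S)$ is compact, connected and solvable, hence a torus. So $M=\exp(\operatorname{Lie}(S)\cap\mathfrak n)$ contains $[S,S]$.

Let $\overline S$ be the Zariski closure of $S$ in the real algebraic group $N\rtimes T$. Its image in $T$ is closed, so $\overline S\cap N$ is cocompact in $\overline S$, and therefore in $N$. A Zariski-closed cocompact subgroup of $N$ is all of $N$. Thus $N\subseteq\overline S$. The commutator map sends $S\times S$ into the Zariski-closed set $M$, so it also sends $\overline S\times\overline S$ into $M$. ∎

Suppose that $Z\in\operatorname{Lie}(M)$ is central in $\mathfrak n$. Then $\operatorname{Ad}(g)Z=\kappa(g)Z$ stays bounded as $g$ ranges over $G'$. Hence the Killing field of $Z$ on $X'$ has bounded length.

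**Lemma 19 (Dragging a geodesic).** Let $(z_t)$ be the flow of a Killing field $Z$ of length at most $B$ on a complete Riemannian manifold. If $\ell=\operatorname{dist}(q,x)>0$, then there is $\lambda\in[-B,B]$ such that
$$\operatorname{dist}(q,z_tx)\le\ell+\lambda t+\frac{B^2t^2}{2\ell}\qquad\text{for all }t\in\mathbb R .$$

*Proof.* Let $\gamma:[0,\ell]\to X$ be a shortest unit-speed path from $q$ to $x$ in the manifold. The path $r\mapsto z_{tr/\ell}\gamma(r)$ joins $q$ to $z_tx$. Since $a\le(1+a^2)/2$, its speed satisfies
$$\Big|\gamma'+\frac t\ell Z\Big|\le1+\frac t\ell\langle\gamma',Z\rangle+\frac{B^2t^2}{2\ell^2}.$$
Integrate, and let $\lambda$ be the average of $\langle\gamma',Z\rangle$. ∎

### 8.2 The non-abelian case (responder's strategy)

The upper bound is Theorem 2. For the lower bound, note that $s\ge2$, and choose $0\ne Z\in V_s$. It is central in $\mathfrak n$, and it lies in $\operatorname{Lie}(M)$ by Lemma 18. Put $z_t=\exp(tZ)$. For each integer $t$, choose $x_t\in X$ above $z_to'$. By (2),
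$$\operatorname{dist}(z_to',z_uo')+1\asymp|t-u|^{1/s}+1.\tag{6}$$

Given a query $q$ with image $q'\in X'$, let $f(t)=\operatorname{dist}(q',z_to')$. Then $f(t)=\operatorname{dist}(q,x_t)+O(1)$. If $f(t)\ge1$, then (6) and Lemma 19 give a number $\lambda$ such that
$$-C(\sqrt{|u|}+1)\le f(t+u)-f(t)\le\lambda u+Cu^2/f(t)\qquad\text{for all }u.$$
Taking $u=\pm f(t)^{2/3}$ shows that $|\lambda|\le Cf(t)^{-1/3}$. Consequently, for $\ell\ge1$,
$$f(t),f(t')\ge\ell\ \text{ and }\ |t-t'|\le\ell^{1/3}\quad\Longrightarrow\quad|\operatorname{dist}(q,x_t)-\operatorname{dist}(q,x_{t'})|\le C.\tag{7}$$

After $i$ rounds, the responder maintains an interval of $L_i$ consecutive integers in which at least a $\gamma^i$ fraction of the points $x_t$ are feasible. Here $\gamma>0$ is a small constant, $L_0=\lfloor cR\rfloor$, and $L_{i+1}=\lfloor L_i^{1/(6s)}\rfloor$. For $i\le T:=\lfloor c'\log\log R\rfloor$, with $c'$ small and $R$ large, we have
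$$L_i\ge e^{\sqrt{\log R}},\qquad\gamma^i\ge1/\log R.$$

On receiving a query, the responder proceeds in three steps.

1. He discards the $t$ with $f(t)<L_i^{1/(2s)}$. By (6) there are at most $C\sqrt{L_i}$ of them, so at least half of the feasible indices survive.
2. He covers the interval by at most $2L_i/L_{i+1}$ intervals of length $L_{i+1}$. In one of them the survivors have density at least $\gamma^i/4$.
3. By (7), the distances from these survivors to the query lie in a window of bounded length. Since $\delta>0$, a single answer keeps a $4\gamma$ fraction of them feasible, provided $\gamma$ is small.

After $T$ rounds, at least $e^{\sqrt{\log R}}/\log R$ points $x_t$ are feasible. By (6), two of them are more than $2\rho$ apart. Hence $Q_X(R)>T$.

### 8.3 The abelian case (reconstructor's strategy)

By Lemma 10, it suffices to locate the image of the secret in $X'$ up to bounded error, from answers with bounded noise.

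Call a function $h$ on a complete Riemannian manifold *distance-like* if it is $1$-Lipschitz and, for all $x$ and $\ell>0$, some $y$ satisfies $\operatorname{dist}(x,y)=\ell=h(x)-h(y)$. A *horofunction* is a pointwise limit of functions $\operatorname{dist}(q_i,\cdot)-c_i$ with $q_i\to\infty$. Horofunctions are distance-like. Both classes are closed under isometries, addition of constants, and pointwise limits. The convergence is uniform on bounded sets, so one query evaluates any given horofunction at the secret up to bounded error.

**Lemma 20.** Let a vector group $E$ act isometrically, with bounded Killing fields, on a complete Riemannian manifold. Let $h$ be distance-like and let $x$ be a point.

(a) The function $v\mapsto h(v\cdot x)$ is concave on $E$.

(b) Suppose that $h(v_1\cdot x)<h(x)$. By translating $h$ by elements of $E$, adding constants and taking limits, one can obtain a function that is affine on $E\cdot x$, with nonzero slope in direction $v_1$.

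*Proof.* (a) Choose $y$ with $\operatorname{dist}(x,y)=\ell=h(x)-h(y)$. By Lemma 19,
$$h(tv\cdot x)\le h(y)+\operatorname{dist}(y,tv\cdot x)\le h(x)+\lambda_\ell t+Ct^2/\ell,$$
where $\lambda_\ell$ is bounded. Let $\ell\to\infty$ along a subsequence. Since $x$ was arbitrary, $h$ has an upper supporting line at every point of every line in an orbit. So it is concave.

(b) By (a), $h$ has an asymptotic slope along each ray of $E\cdot x$ in direction $v_1$. Since $h$ is Lipschitz, this slope $a$ is the same for all these rays. It is negative by assumption. Take a subsequential limit $h'$ of $h(tv_1\cdot\,)-h(tv_1\cdot x)$ as $t\to\infty$. Then
$$h'((v+tv_1)\cdot x)=h'(v\cdot x)+at\qquad\text{for all }v\in E,\ t\in\mathbb R.$$
This identity survives further translations and limits. Repeat the limiting step for the other vectors of a basis of $E$. ∎

Since $N$ is abelian, $M$ is a vector group with bounded Killing fields on $X'$. It acts freely and properly, so $Y=X'/M$ is a complete Riemannian manifold. The group $S/M$ is the product of a vector group $E$ and a torus. The group $E$ acts properly and cocompactly on $Y$. Its Killing fields are $E$-invariant, hence bounded. Let $y_0\in Y$ be the image of $o'$.

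**Coordinates on $M\cdot o'$.** Let $0\ne v\in M$. By (2), $\operatorname{dist}(o',tv\cdot o')$ grows linearly in $t$. So there are $t_i\to\infty$ such that the points $q_i=t_iv\cdot o'$ satisfy
$$\operatorname{dist}(q_i,v\cdot o')\le\operatorname{dist}(q_i,o')-c .$$
A limiting horofunction satisfies the hypothesis of Lemma 20(b). We obtain a horofunction that is affine on $M\cdot o'$, with nonzero slope in direction $v$. Since $v$ was arbitrary, there are $\dim M$ such horofunctions with linearly independent slopes.

**Coordinates on $Y$.** Let $0\ne v\in E$. Orbits of $E$ in $Y$ also grow linearly, so the same argument gives points $p_i\to\infty$ in $Y$ with $\operatorname{dist}(p_i,v\cdot y_0)\le\operatorname{dist}(p_i,y_0)-c$. Fix a lift $x_1\in X'$ of $v\cdot y_0$. Choose lifts $q_i$ of $p_i$ with $\operatorname{dist}(q_i,x_1)=\operatorname{dist}(p_i,v\cdot y_0)$, and let $h$ be a limit of $\operatorname{dist}(q_i,\cdot)-\operatorname{dist}(q_i,x_1)$.

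Projection to $Y$ does not increase distances. Hence $h$ is bounded below on each $M$-orbit, and $h(o')\ge c>0=h(x_1)$. A concave function on a vector space that is bounded below is constant. By Lemma 20(a), $h$ is therefore $M$-invariant, and it descends to a distance-like function on $Y$.

Now apply Lemma 20(b) on $Y$. Translations by $E$ lift to elements of $S$, so the result is again an $M$-invariant horofunction of $X'$. We obtain $\dim E$ such horofunctions that are affine on $E\cdot y_0$, with linearly independent slopes.

**The strategy.** Evaluate the second family at the secret. Every point of $Y$ is within bounded distance of $E\cdot y_0$, so this locates the image of the secret in $Y$ up to bounded error. We then know an element $g\in S$ such that the secret is within bounded distance of $gM\cdot o'$. Evaluating the first family, translated by $g$, locates the secret up to bounded error. ∎

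## 9 Proof of Theorem 3

**Part 1.** Let $\mathbb Z^k$ have finite index in $\Gamma$. By Burago's theorem [Bu], there is a norm $\|\cdot\|_0$ on $\mathbb R^k$ such that $\operatorname{dist}(u,v)=\|u-v\|_0+O(1)$ for $u,v\in\mathbb Z^k$. The secret is within bounded distance of some $v\in\mathbb Z^k$.

Suppose that the norm is differentiable at $w$, with gradient $\lambda$. For sufficiently large $t$, querying a lattice point nearest to $tw$ gives $\lambda(v)$ up to bounded error. These gradients span the dual space, since the norm is not invariant under translation along any line. So $k$ queries give bounded error, and Lemma 10 applies.

**Part 3.** This follows from Lemma 11 and Gromov's theorem [Gr] that finitely generated groups of polynomial growth are virtually nilpotent.

**Part 2.** The upper bound is Theorem 2. For the lower bound, let $\Lambda$ be a torsion-free nilpotent normal subgroup of finite index. It has class $s\ge2$. The last nontrivial term $Z$ of its lower central series is infinite, finitely generated, central in $\Lambda$, and normal in $\Gamma$. Hence $Z$ has a finite symmetric generating set $F\ni e$ that is invariant under conjugation by $\Gamma$.

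Let $S\ni e$ be any finite symmetric generating set of $\Gamma$. We use the generating set $SF=FS$, whose ball of radius $r$ is $S^rF^r$. Write $|z|_F$ for word length in $Z$. Guivarc'h's estimate gives
$$\operatorname{dist}(x,xz)\asymp|z|_F^{1/s}\qquad(x\in\Gamma,\ z\in Z).\tag{8}$$

*Claim.* Let $J$ be large and let $L=\lfloor c_2J^{1/s}\rfloor$, where $c_2$ is a small constant. For all $q,x_0\in\Gamma$, the function $f=\operatorname{dist}(q,\cdot)$ is constant on some set $x'F^L\subseteq x_0F^J$.

By (8), some $y\in x_0F^{\lfloor J/2\rfloor}$ has $f(y)\ge cJ^{1/s}$. Choose $z\in Z$ minimizing
$$f(yz)+\frac{|z|_F}{3L},$$
and put $x=yz$ and $r=f(x)$. Comparison with $z=e$ gives $|z|_F/(3L)\le f(y)-r\le C|z|_F^{1/2}$. Hence $|z|_F\le CL^2$. If $c_2$ is small, it follows that $r\ge f(y)-CL\ge L$ and, since $s\ge2$, that $xF^{2L}\subseteq x_0F^J$.

By minimality, $f\ge r-\frac23$ on $xF^{2L}$. Since $f$ takes integer values, $f\ge r$ there. On the other hand, $q^{-1}x\in S^rF^r$. Deleting the last $L$ factors gives a point $x'\in xF^L$ with $q^{-1}x'\in S^rF^{r-L}$. Then $f\le r$ on $x'F^L\subseteq xF^{2L}$. This proves the claim.

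The responder starts with $oF^{\lfloor R\rfloor}\subseteq B(o,R)$. In each round he applies the claim and reports the exact distance. For large $J$ we have $L\ge J^{1/(2s)}$. So after $c\log\log R$ rounds, the feasible region still contains a translate of $F^J$ with $J\ge e^{\sqrt{\log R}}$. By (8), its diameter exceeds $2\rho$. ∎

## A Technical Results

We use two classical inequalities.

- **Łojasiewicz** [BCR, Corollary 2.6.7]. Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set. If $g$ vanishes wherever $f$ does, then $|g|\le C|f|^c$.
- **Remez** [BG]. Let $p$ be a polynomial of bounded degree with $\sup|p|\ge\sigma$ on a fixed cube. Then the part of the cube where $|p|\le\beta$ has measure at most $C(\beta/\sigma)^c$.

### A.1 Proof of Lemma 12

Let $j<k$ be the largest index with $\operatorname{vol}_j(E)\ge\lambda^{4^{j-k}}$; the index $0$ qualifies. Put $\mu=\lambda^{4^{j-k}}$. Then $\operatorname{vol}_j(E)\ge\mu$ and $\operatorname{vol}_{j+1}(E)\le\mu^4$.

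Let $w_1,\dots,w_j\in\mathcal L(E)$ attain $\operatorname{vol}_j(E)$. Each lies in a single layer, so their span $W$ is invariant under dilations. Every element of $\mathcal L(E)$ is within $\mu^3$ of $W$. This applies to the components of the points of $E$ and to the brackets $[w_a,w_b]$. By Cramer's rule, a unit vector in $W$ is a combination of the $w_a$ with coefficients at most $C/\mu$. Therefore $[u,v]$ is within $C\mu$ of $W$ for all unit vectors $u,v\in W$.

Represent the $j$-dimensional dilation-invariant subspaces by their orthogonal projections. They form a compact algebraic set. The largest distance from $[u,v]$ to the subspace, over its unit vectors $u,v$, is a continuous semialgebraic function that vanishes exactly on the subalgebras. Such subalgebras exist: take the top layers together with part of the next one. By the Łojasiewicz inequality, $W$ is within $C\mu^c$ of a graded subgroup of dimension $j$. Since $E$ is bounded, the lemma follows. ∎

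### A.2 Proof of Lemma 13

We first show that the polynomial map $W_h$ has generic rank $\dim\langle h\rangle$ for every $h\in\mathbb G^m$. Let $Y_j$ be the Zariski closure of the image of the analogous map with $j$ repetitions and all $\tau_i$ real. The sets $\{0\}=Y_0\subseteq Y_1\subseteq\cdots$ are irreducible, so $Y_j=Y_{j+1}$ for some $j\le n$.

This $Y_j$ is stable under right multiplication by every $\Delta_th_i^{\pm1}$. It therefore contains the Zariski closure of the group that these elements generate. That closure is a dilation-invariant algebraic subgroup, hence a graded subgroup, and it contains the $h_i$. Thus $Y_n=\langle h\rangle$, which gives the rank.

It follows that the polynomial
$$h\mapsto\int_{[0,1]^L}|\wedge^kDW_h(\tau)|^2\,d\tau$$
vanishes only where $\operatorname{vol}_k(h)=0$. The function $\operatorname{vol}_k$ is continuous and semialgebraic. By the Łojasiewicz inequality, the integral is at least $c\lambda^C$ under the hypotheses of the lemma. So, in an orthonormal basis of $H$, some $k\times k$ minor $p(\tau)$ of $DW_h$ has supremum at least $\sigma=c\lambda^C$ in absolute value on the cube.

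For $\beta>0$, the set where $|p|\le\beta$ has measure at most $C(\beta/\sigma)^c$. On its complement, fix the $L-k$ variables that do not index columns of the minor. By Bézout's theorem, each point of $H$ has boundedly many preimages with $p\ne0$. By the area formula and Fubini's theorem, the part of $W_h^{-1}(S)$ in the cube with $|p|>\beta$ has measure at most $C|S|/\beta$. Take $\beta=|S|^{1/2}$ if $0<|S|\le1$, and let $\beta\to0$ if $|S|=0$. The case $|S|>1$ is trivial. ∎

### A.3 Proof of Lemma 15

Write $x\circ a=x+a+P_R(x,a)$. We have $[V_i,V_j]\subseteq\bigoplus_{l\ge i+j}V_l$. By the Baker–Campbell–Hausdorff formula, $P_R$ is therefore a polynomial whose coefficients are polynomials in $1/R$. It vanishes when $x=0$ or $a=0$, and its $V_i$-component depends only on the lower layers of $x$ and $a$.

By induction on the layer, all the partial products $x_j=a_1\circ\dots\circ a_j$ and $y_j=b_1*\dots*b_j$ are bounded. On bounded sets,
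$$|P_R(x,a)-P_\infty(y,b)|\le C\big(|a|\,|x-y|+|a-b|+|a|/R\big).$$
Hence
$$|x_j-y_j|\le(1+C|a_j|)\,|x_{j-1}-y_{j-1}|+C|a_j-b_j|+C|a_j|/R .$$
Since $\prod_j(1+C|a_j|)\le e^{CB}$, iterating gives the first estimate.

Taking $R=\infty$ and all $a_i=0$ in that estimate shows that $|y_j|\le C\sum|b_i|$. Summing $|P_\infty(y_{j-1},b_j)|\le C|y_{j-1}|\,|b_j|$ over $j$ gives the second estimate. ∎
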